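# Sparse plus low-rank embedding of nonsymmetric Green's matrices with applications in particle transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dense matrices that describe particles moving through a medium come from inverses of nonsymmetric M-matrices. Let $M$ be any nonsingular $n\times n$ M-matrix that is diagonally dominant by rows and by columns, and let $A=M^{-1}$. We construct matrices $X$ and $Y$, with $O(\epsilon^{-2}\log^{27}n)$ nonzeros in each row, such that $XY^T$ approximates $A$ with relative Frobenius error $\epsilon$. The product is also an approximate inverse: each step of iterative refinement with it multiplies the error by at most $\epsilon$ in an explicit norm. We assume no symmetry, mesh, or smoothness, and no bound on the drift or the condition number.

It follows that, for fixed $\epsilon$ and every $r$, there is a sparse-plus-low-rank embedding $A\approx S+HW$ of rank $r$ with $\operatorname{nnz}(S)=\widetilde O(n^2/r)$. The resulting representation cost is $\widetilde O(n^{3/2})$. Both bounds are optimal up to logarithmic factors. The main step replaces the directed graph of $M$ by an undirected graph whose Laplacian dominates $M$ and on which the inverse of $M$ is localized.

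**Keywords.** sparse plus low-rank, sparse approximate inverse, M-matrix, directed Laplacian, Green's function, particle transport

## 1. Introduction

Tefagh, Jhanwar, and Zarepisheh [21] introduced *sparse-plus-low-rank matrix embedding* (SLME). It replaces a dense matrix $A$ by

$$A\approx S+HW,\tag{1.1}$$

where $S$ is sparse and $HW$ has inner dimension $r$. For an $n\times n$ matrix, the *representation cost* is $\operatorname{nnz}(S)+2nr$. They observed that dose-influence matrices in radiotherapy have very cheap embeddings.

Their analysis explains only part of this observation. For a general matrix, their greedy algorithm is guaranteed to reach a fixed relative error only after order $n$ steps, which gives no compression. For a nonnegative matrix, the first step removes a $1/\sqrt n$ fraction of the squared norm. If this rate persisted, the cost would be $O(n^{3/2})$, but the residual need not stay nonnegative.

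We ask whether the physical origin of such matrices forces the $n^{3/2}$ law. Our motivating application is *linear particle transport*. A positivity-preserving discretization of streaming, scattering, and absorption gives a system

$$Mx=b,\tag{1.2}$$

in which $b$ is a source, $x$ is the resulting particle field, and $M$ is a nonsingular M-matrix. After a diagonal scaling, $M$ has nonpositive off-diagonal entries and nonnegative row and column sums. We call any nonsingular matrix with these properties a *transport matrix*, and we call $A=M^{-1}$ its *Green's matrix*. Since particles stream in one direction, $M$ can be very far from symmetric.

Our main result, Theorem 4.5, is that every Green's matrix is close to a product of two sparse matrices. There are $X$ and $Y$ with $\epsilon^{-2}\operatorname{polylog}n$ nonzeros per row such that

$$\|A-XY^T\|_{\rm F}\le\epsilon\|A\|_{\rm F}
\qquad\text{and}\qquad
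\|Ab-XY^Tb\|_{D_0}\le\epsilon\|Ab\|_{D_0}\quad\text{for all }b.\tag{1.3}$$

Here $\|x\|_{D_0}^2=x^TD_0x$ for an explicit positive definite matrix $D_0$, whose condition number is at most $O(\log n)$ times that of $M$. The first inequality is the SLME objective. The second says that the surrogate is accurate for every source, so it can be used as a preconditioner.

**Contributions.**

- *Structural.* We associate with every transport matrix an undirected Laplacian that dominates it, and we prove a localization theorem for the directed inverse on this undirected graph (Theorems 3.3 and 3.4).
- *Algorithmic.* We construct the factors in (1.3) by a randomized algorithm with polynomially many operations. The result extends to strictly diagonally dominant matrices with arbitrary off-diagonal signs (Theorem 4.5 and Corollary 4.8).
- *Worst-case frontier.* For fixed accuracy, we determine the worst-case trade-off between rank and sparsity for Green's matrices up to logarithmic factors. It is $r\cdot\operatorname{nnz}(S)\approx n^2$ (Corollary 4.6 and Proposition 4.7).

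Section 2 fixes notation and reviews earlier work. Section 3 constructs the undirected graph. Section 4 builds and analyzes the embedding, and Section 5 discusses its limitations.

## 2. Background and benchmark methods

### 2.1. Green's matrices and Laplacians

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|B|$ for the entrywise absolute value, and $\operatorname{sym}B=(B+B^T)/2$. Recall that $\|B\|\le\||B|\|$. Put

$$V=\{0,1,\dots,n\},\qquad N=n+1,\qquad \ell=\ln(N+1).$$

All constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides powers of $\ell$.

An *Eulerian Laplacian* is a matrix $Q\in\mathbb R^{V\times V}$ with off-diagonal entries $-c(y,z)\le0$ and with zero row and column sums. It satisfies

$$f^TQf=\tfrac12\sum_{y\ne z}c(y,z)\,(f(y)-f(z))^2 .\tag{2.1}$$

We *border* a transport matrix $M$ by adding a row and a column, indexed by $0$, that make all sums zero. The result is an Eulerian Laplacian $Q$. Its graph is connected, because the indicator of a component avoiding $0$ would lie in the kernel of $M$. A connected Eulerian graph is strongly connected. Thus $Q$ has kernel $\operatorname{span}(\mathbf 1)$ and range $\mathbf 1^\perp$.

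Let $D$ be a symmetric Laplacian with a connected graph and edge weights $w_e>0$. Orient each edge $e=\{y,z\}$ arbitrarily and set

$$(\nabla f)(e)=\sqrt{w_e}\,(f(y)-f(z)).$$

Then $D=\nabla^T\nabla$, and $\Pi=\nabla D^+\nabla^T$ is the orthogonal projection onto the range of $\nabla$. Deleting row and column $0$ of $D$ gives a positive definite matrix $D_0$.

We use the following consequence of the matrix Bernstein inequality [22, Theorem 1.6]. Let $Z_i$ be independent random matrices with both dimensions at most $N^2$. Suppose that $\|Z_i\|\le R$ and that $\sum_i\mathbb E Z_iZ_i^T$ and $\sum_i\mathbb E Z_i^TZ_i$ have norm at most $v$. Then, with probability at least $0.99$,

$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|=O\big(\sqrt{v\ell}+R\ell\big).\tag{2.2}$$

### 2.2. Benchmark solution methods

**Geometric techniques.** For Coulomb interactions, the Ewald splitting into a near field and a smooth far field gives the classical cost $n^{3/2}$ [17]. Wavelets [4] and hierarchical matrices [2] give nearly linear representations of smooth kernels and elliptic Green's functions. These results rely on a low-dimensional geometry and on smoothness or ellipticity constants.

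**Sparse approximate inverses.** The factorized methods of Kolotilina and Yeremin [11] and of Benzi and Tůma [3] approximate an inverse by a product of two sparse factors. They are known to be well defined for M-matrices, but their analyses do not bound the sparsity needed for a prescribed accuracy. Our factors, unlike theirs, are rectangular.

**Laplacian solvers.** Lee, Peng, and Spielman [13] constructed sparse approximate Cholesky factorizations of symmetric diagonally dominant matrices. Cohen et al. [5, 6] and Peng and Song [16] developed fast solvers for Eulerian Laplacians, and [10, 15] give recent improvements in the underlying sparsification. These solvers apply the inverse through triangular solves or recursion, with a number of sequential sparse stages that grows with $n$. Ours has two stages, although it takes longer to construct. A sum of symmetrized Schur complements is used as an error norm in [5], and we borrow that idea in Section 3.

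**Localization.** Schild, Rao, and Srivastava [19] proved that $\||\Pi|\|=O(\log^2N)$ for undirected graphs. Gurel-Gurevich, Nachmias, and Sachdeva [9] obtained the sharp bound $O(\log N)$. Our Theorem 3.3 follows the elimination argument of [19], and our use of entropy is inspired by [9]. The difference is that we invert a directed Laplacian and measure gradients on a different graph.

## 3. An undirected model of directed transport

We want a symmetric Laplacian $D$ that is large enough to dominate $Q$, but small enough that $|\nabla Q^+\nabla^T|$ has polylogarithmic norm. The obvious choice $D=\operatorname{sym}Q$ fails the first requirement. On the directed cycle, the eigenvalues of $Q$ are $1-e^{2\pi \mathrm{i}k/N}$, so the ratio of modulus to real part reaches $1/\sin(\pi/N)$. The graph of $D$ must therefore contain long-range edges that follow the flow.

**Coarsenings.** Let $Q$ be an Eulerian Laplacian with a connected graph. We call an Eulerian Laplacian $Q'$ a *coarsening* of $Q$ if

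$$\|Q'u\|_1\le\|Qu\|_1\quad\text{and}\quad\|Q'^Tu\|_1\le\|Q^Tu\|_1\qquad\text{for all }u.$$

For $T\subseteq V$ and $x\in T$, let $h_{T,x}$ be the function that equals the indicator of $x$ on $T$ and satisfies $Qh_{T,x}=0$ outside $T$. Its value at $y$ is the probability that the Markov chain with rates $c$, started at $y$, first meets $T$ at $x$. Hence $h_{T,x}\ge0$ and $\sum_{x\in T}h_{T,x}=\mathbf 1$. Define $h^*_{T,x}$ in the same way from $Q^T$.

Let $Q_T$ be the Schur complement of $Q$ onto $T$, padded with zeros. For $x\in T$, its column $x$ is $Qh_{T,x}$ and its row $x$ is $(h^*_{T,x})^TQ$. These formulas show that $Q_T$ is an Eulerian Laplacian. When $|T|\ge2$, its diagonal entry $q_{T,x}=h_{T,x}^TQh_{T,x}$ is positive by (2.1), and

$$\|Qh_{T,x}\|_1=\|Q^Th^*_{T,x}\|_1=2q_{T,x}.\tag{3.1}$$

**Lemma 3.1.** *Every $Q_T$ is a coarsening of $Q$. If $Q$ borders the transport matrix $M$ and $\tau>0$, then the bordering of $M_\tau=\tau M(M+\tau I)^{-1}$ is also a coarsening of $Q$.*

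*Proof.* Both constructions commute with transposition. It therefore suffices to write each matrix as $PQ$, with $P$ nonnegative and column-stochastic. For $Q_T$, let row $x\in T$ of $P$ be $(h^*_{T,x})^T$, and let the other rows be zero.

The matrix $R_\tau=\tau(M+\tau I)^{-1}$ is nonnegative, with row and column sums at most one. Since $M_\tau=\tau(I-R_\tau)$, its bordering is an Eulerian Laplacian. Extend $R_\tau$ to a column-stochastic matrix $P$ on $V$ by setting $Pe_0=e_0$ and putting the missing mass of each column in row $0$. Then $PQ$ has zero row and column sums and contains $R_\tau M=M_\tau$, so it is that bordering. ∎

**Lemma 3.2.** *For every Eulerian Laplacian $Q'$ and every positive vector $u$,*

$$2\,(\sqrt u)^TQ'\sqrt u\le(\ln u)^TQ'u.\tag{3.2}$$

*If $Q'$ is a coarsening of $Q$, the right-hand side is at most $\frac12\|Qu\|_1\ln(\max u/\min u)$.*

*Proof.* Let $c'$ denote the weights of $Q'$. The zero column sums and the inequality $\ln t\ge2(1-t^{-1/2})$ give

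$$(\ln u)^TQ'u=\sum_{y\ne z}c'(y,z)\,u(z)\ln\frac{u(z)}{u(y)}
\ge2\sum_{y\ne z}c'(y,z)\sqrt{u(z)}\big(\sqrt{u(z)}-\sqrt{u(y)}\big),$$

which is (3.2). The entries of $Q'u$ sum to zero, so we may subtract from $\ln u$ the midpoint of its range. The second claim then follows from $\|Q'u\|_1\le\|Qu\|_1$. ∎

**Localization.** The bound in Lemma 3.2 is the same for all coarsenings. This is what allows us to add long-range edges.

**Theorem 3.3 (directed localization).** *Let $D=\sum_i\omega_i\operatorname{sym}Q_i=\nabla^T\nabla$, where the $Q_i$ are coarsenings of $Q$ and the positive weights $\omega_i$ sum to $\omega$. Then*

$$\big\|\,|\nabla Q^+\nabla^T|\,\big\|\le4\omega\ell^2 .$$

*Proof.* Fix $T$ with $|T|\ge2$ and a nonnegative unit vector $j$ on the edges of $D$. Put $u_x=h_{T,x}+\mathbf 1/N$. Lemma 3.2 and (3.1) give $\|\nabla\sqrt{u_x}\|^2\le\omega\ell\, q_{T,x}/2$. On an edge $e=\{y,z\}$,

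$$|\nabla h_{T,x}|(e)=|\nabla\sqrt{u_x}|(e)\,\big(\sqrt{u_x(y)}+\sqrt{u_x(z)}\big).$$

By Cauchy–Schwarz and the pointwise bound $\sum_{x\in T}u_x\le2$,

$$\sum_{x\in T}\frac{\langle j,|\nabla h_{T,x}|\rangle^2}{q_{T,x}}
\le\omega\ell\sum_{e=\{y,z\}}j_e^2\sum_{x\in T}\big(u_x(y)+u_x(z)\big)\le4\omega\ell.\tag{3.3}$$

The same estimate holds for $h^*$.

Order the vertices as $v_1,\dots,v_N$ and put $T_i=\{v_1,\dots,v_i\}$. Write $h_i$, $h_i^*$, and $q_i$ for the objects indexed by $(T_i,v_i)$, so that $h_1=h_1^*=\mathbf 1$. The vectors $Qh_i$ and $Q^Th_i^*$ are supported on $T_i$, while $h_i$ and $h_i^*$ vanish on $T_{i-1}$. Hence $(h_i^*)^TQh_k$ equals $q_i$ if $i=k$ and zero otherwise.

For $b\perp\mathbf 1$, the vector $g=\sum_{i\ge2}h_i\langle h_i^*,b\rangle/q_i$ therefore satisfies $\langle h_i^*,Qg-b\rangle=0$ for all $i$. The $h_i^*$ form a triangular basis, so $Qg=b$. Thus

$$\nabla Q^+\nabla^T=\sum_{i=2}^N\frac{(\nabla h_i)(\nabla h_i^*)^T}{q_i}.$$

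Take absolute values and average over a uniformly random order. Given $T_i$, the vertex $v_i$ is uniform in $T_i$. For nonnegative unit vectors $j$ and $j'$, Cauchy–Schwarz and (3.3) now give

$$j^T|\nabla Q^+\nabla^T|\,j'\le\sum_{i=2}^N\frac{4\omega\ell}{i}\le4\omega\ell^2.\qquad∎$$

Taking $Q=D$ recovers the bound of [19] for every connected undirected graph:

$$\||\Pi|\|\le4\ell^2.\tag{3.4}$$

**Choice of the undirected graph.** It remains to dominate $Q$ by a few coarsenings. We eliminate strongly dominant subsets, as in [13, 16], and add resolvents to control the Frobenius norm.

**Theorem 3.4.** *Let $Q$ border a transport matrix $M$, and let $A=M^{-1}$. There is a matrix $D$ as in Theorem 3.3, with a connected graph and $\omega=O(\ell)$, such that*

1. $\|D_0^{-1/2}MD_0^{-1/2}\|\le1$;
2. $\|D_0^{-1}\|_{\rm F}\le23\|A\|_{\rm F}$ *and* $\operatorname{cond}(D_0)=O(\ell)\operatorname{cond}(M)$;
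3. $\||\nabla Q^+\nabla^T|\|=O(\ell^3)$.

*Proof.* Consider a set $T$ with $|T|\ge2$. Let $w(y,z)$ be the edge weights of $\operatorname{sym}Q_T$, and let $q_y=q_{T,y}$ be its degrees. The numbers $w(y,z)(1/q_y+1/q_z)$ sum to $|T|$ over unordered pairs.

Color the vertices one at a time with four colors, always choosing the color that adds the least monochromatic weight under these numbers. The total monochromatic weight is at most $|T|/4$. Consequently, at least half of the vertices $y$ have $w$-weight at most $q_y/2$ toward their own color. One color contains a set $F$ of at least $|T|/8$ such vertices, and necessarily $F\ne T$.

Put $\Delta=\operatorname{diag}(q_y)_{y\in F}$. Diagonal dominance gives $\operatorname{sym}(Q_T)_{FF}\succeq\Delta/2$, so

$$\|\Delta^{1/2}(Q_T)_{FF}^{-1}\Delta^{1/2}\|\le2.$$

Cauchy–Schwarz in each row and (2.1) give $\|\Delta^{-1/2}(Q_Tf)_F\|^2\le2f^TQ_Tf$, and likewise for the transpose. The Schur complement formula then yields

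$$|g^T(Q_T-Q_{T\setminus F})f|
=\big|(Q_T^Tg)_F^T(Q_T)_{FF}^{-1}(Q_Tf)_F\big|
\le4\sqrt{g^TQ_Tg}\,\sqrt{f^TQ_Tf}.\tag{3.5}$$

Starting from $V$, repeat the replacement $T\leftarrow T\setminus F$. We obtain a chain $\mathcal T$ of $O(\ell)$ sets. It ends in a singleton, whose Schur complement is zero.

Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $M$, in increasing order. Let $\tau$ range over the grid $2^k\sigma_1/4$ with $0\le k\le\lceil\log_2n\rceil$, and let $Q_\tau$ border $M_\tau$. Define

$$D=4\sum_{T\in\mathcal T}\operatorname{sym}Q_T+\sum_\tau\operatorname{sym}Q_\tau.\tag{3.6}$$

Its graph is connected because $V\in\mathcal T$. Lemma 3.1 and Theorem 3.3 prove part 3. Summing (3.5) along the chain and applying Cauchy–Schwarz gives $|g^TQf|\le\|\nabla g\|\,\|\nabla f\|$, which proves part 1.

For part 2, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $D_0$. We claim that

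$$\lambda_i\ge\min\{\sigma_i,n\sigma_1\}/16.\tag{3.7}$$

Take the largest grid value $\tau\le\sigma_i/4$. It is at least $\min\{\sigma_i,n\sigma_1\}/8$, so it suffices to exclude $\lambda_i\le\tau/2$. In that case, the inequality $D_0\succeq\tau(I-\operatorname{sym}R_\tau)$ gives $\|R_\tau f\|\ge\|f\|/2$ on a subspace of dimension $i$.

Now $R_\tau=\tau(I+\tau A)^{-1}A$, and $\|(I+\tau A)^{-1}\|\le1$ because $\operatorname{sym}A\succeq0$. Hence $\|Af\|\ge2\|f\|/\sigma_i$ on that subspace. This is impossible, since the $i$th largest singular value of $A$ is $1/\sigma_i$.

From (3.7) we obtain $\lambda_1\ge\sigma_1/16$ and

$$\|D_0^{-1}\|_{\rm F}^2\le256\big(\|A\|_{\rm F}^2+\|A\|^2/n\big)\le512\|A\|_{\rm F}^2.$$

Finally, taking $u=e_y$ in the definition of a coarsening gives $Q'_{yy}\le Q_{yy}$. Since $D_0$ is diagonally dominant, $\lambda_n\le2\omega\|M\|$. ∎

## 4. Sparse embedding algorithm

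In Sections 4.1–4.3, $D=\nabla^T\nabla$ is an arbitrary symmetric Laplacian with a connected graph. We build a redundant family of functions on this graph that can be sampled down to small overlap. We then show that every localized operator has a sparse approximation in the sampled family, in the spirit of wavelet compression [4].

### 4.1. Recursive soft partitions

The graph comes with no geometry, so the first building block supplies one. For a positive probability vector $\nu$, let $f_U$ denote the $\nu$-average of $f$ on $U$. For a metric $d$ and an edge $e=\{y,z\}$, write $d(e)=d(y,z)$.

**Lemma 4.1.** *For every such $\nu$, there is a metric $d_0$ on $V$ with $\sum_ew_ed_0(e)^2\le1$ and the following property. If $U,U'$ are nonempty and $U\cup U'$ has diameter at most $\rho$, then*

$$(f_U-f_{U'})^2\le64\,\ell\rho^2\Big(\frac1{\nu(U)}+\frac1{\nu(U')}\Big)\|\nabla f\|^2\qquad\text{for all }f.$$

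*Proof.* The Markov kernel $P_t=\exp(-t\operatorname{diag}(\nu)^{-1}D)$ is reversible with respect to $\nu$. Consider the Hellinger distances between its rows,

$$\delta_t(y,z)^2=\sum_x\big(\sqrt{P_t(y,x)}-\sqrt{P_t(z,x)}\big)^2 .$$

They are nonincreasing in $t$, because Markov kernels contract the Hellinger distance. For $y\ne z$, they run from $\sqrt2$ to $0$. Choose times $t_i=2^it_0$, $0\le i\le I$, such that $\delta_{t_0}>1$ and $\delta_{t_I}\le1$ on all distinct pairs. Define

$$d_0(y,z)^2=\frac1\ell\sum_{i=0}^It_i\,\delta_{t_i}(y,z)^2\le\frac2\ell\int_0^\infty\delta_t(y,z)^2\,dt.$$

This is a Euclidean metric.

The density $u_{t,x}=P_t(\cdot,x)/\nu_x$ has nonnegative entropy $\sum_y\nu_yu_{t,x}(y)\ln u_{t,x}(y)$, with initial value $\ln(1/\nu_x)$. By (3.2), the derivative of this entropy is at most $-2\|\nabla\sqrt{u_{t,x}}\|^2$. Therefore

$$\sum_ew_ed_0(e)^2\le\frac2\ell\sum_x\nu_x\int_0^\infty\|\nabla\sqrt{u_{t,x}}\|^2dt\le\frac1\ell\sum_x\nu_x\ln\frac1{\nu_x}\le1.$$

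Now set $t=2\ell\rho^2$, and let $y\ne z$ satisfy $d_0(y,z)\le\rho$. The last index $i$ with $\delta_{t_i}(y,z)>1$ has $t_i\le\ell\rho^2$. Hence $t\ge t_{i+1}$ and $\delta_t(y,z)\le1$. This means that $\sum_x\sqrt{P_t(y,x)P_t(z,x)}\ge1/2$. By Cauchy–Schwarz,

$$\sum_x\min\{P_t(y,x),P_t(z,x)\}\ge1/8.$$

Put $g(y)=\sum_xP_t(y,x)(f(y)-f(x))^2$. Comparing $f(y)$ and $f(z)$ through this common mass gives $(f(y)-f(z))^2\le16(g(y)+g(z))$. Moreover,

$$\sum_y\nu_yg(y)=2\langle f,(I-P_t)f\rangle_\nu\le2t\|\nabla f\|^2.$$

Averaging over $y\in U$ and $z\in U'$ completes the proof. ∎

The second building block expands a function in differences of local averages. It combines region growing [14] with Whitney-type Lipschitz partitions of unity (see [12]). The recursion halves mass rather than distance, so its depth does not depend on the range of the metric.

**Lemma 4.2.** *Let $d$ be a metric on $V$. Let $\nu$ be a probability vector with entries at least $1/(2N)$, and let $\mu\ge\nu$ satisfy $\mu(V)\le11$. There are finitely many functions $\varphi_a$, nonempty sets $U_a,\Gamma_a,\Gamma_a'$, and radii $\rho_a>0$ such that*

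1. *$f-\sum_a(f_{\Gamma_a}-f_{\Gamma'_a})\varphi_a$ is constant for every $f$;*
2. *$\varphi_a$ vanishes outside $U_a$ and is $O(\ell^2/\rho_a)$-Lipschitz;*
3. *$\nu(\Gamma_a),\nu(\Gamma_a')\ge\nu(U_a)/2$ and $\operatorname{diam}(\Gamma_a\cup\Gamma_a')\le6\rho_a$;*
4. *$\sum_a\mu(U_a)=O(\ell)$.*

*Proof.* Let $m=\lfloor\log_2(2N)\rfloor$, and choose an integer $J=O(\ell^2)$ with $(1+1/m)^J>22N$. We construct a tree whose nodes carry a set $U$ and a function $\varphi:V\to[0,1]$ supported on $U$. The root carries $(V,\mathbf 1)$. All balls $B(y,r)$ are closed.

At a node $(U,\varphi)$, define for $y\in U$

$$\rho(y)=\min\{r\ge0:\nu(U\cap B(y,r))>\nu(U)/2\}.$$

Let $y_0$ minimize $\rho$, and call $\Gamma=U\cap B(y_0,\rho(y_0))$ the *core* of the node. Two sets that each carry more than half of $\nu(U)$ must meet. Hence

$$\Gamma\subseteq B(y,3\rho(y))\qquad\text{for every }y\in U.\tag{4.1}$$

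To create the children, start with $U'=U$. While $U'$ contains a point with positive $\rho$, perform the following steps, for $t=1,2,\dots$.

- Choose $y\in U'$ with the largest $\rho(y)$, and put $\rho_t=\rho(y)$ and $s=\rho_t/(4J)$.
- Choose $r\in\{0,s,\dots,(J-1)s\}$ with $\mu(U'\cap B(y,r+s))\le(1+1/m)\,\mu(U'\cap B(y,r))$. Such an $r$ exists by the choice of $J$.
- Put $U_t=U'\cap B(y,r+s)$ and $\theta_t=\min\{1,(r+s-d(y,\cdot))_+/s\}$. Remove $B(y,r)$ from $U'$.

With $\theta_0=0$, set $\chi_t=(\theta_t-\max_{i<t}\theta_i)_+$. Child $t$ carries $(U_t,\varphi\chi_t)$ and the radius $\rho_t$. Its function is supported on $U_t$, since some earlier $\theta_i$ equals one at every point already removed.

The indices $a$ are the nonroot nodes. We let $\Gamma_a$ be the core of $a$ and $\Gamma_a'$ the core of its parent.

Since $U_t\subseteq B(y,\rho_t/4)$, we have $\nu(U_t)\le\nu(U)/2$. The depth is therefore at most $m$. The removed sets are disjoint, so $\sum_t\mu(U_t)\le(1+1/m)\mu(U)$. Each level of the tree thus has total mass at most $11e$, which proves part 4. Part 3 follows from (4.1) and the definition of a core.

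The radii $\rho_t$ are nonincreasing in $t$, so $\chi_t$ is $8J/\rho_t$-Lipschitz. We show by induction that $\varphi_a$ is $16J/\rho_a$-Lipschitz. The root function is constant. A child of a nonroot node $a$ has $\rho_t\le\operatorname{diam}U_a\le\rho_a/2$. Its Lipschitz constant is then at most $16J/\rho_a+8J/\rho_t\le16J/\rho_t$. This proves part 2.

Finally, $\sum_t\chi_t=\max_t\theta_t$ equals one on $U$, except possibly at a point with $\rho(y)=0$. Such a point is the entire core, so $f-f_\Gamma$ vanishes there. Writing $\Gamma_t$ for the core of child $t$, we obtain

$$\varphi\,(f-f_\Gamma)=\sum_t\varphi\chi_t\,(f_{\Gamma_t}-f_\Gamma)+\sum_t\varphi\chi_t\,(f-f_{\Gamma_t}).$$

Expanding this identity from the root to the leaves proves part 1. ∎

### 4.2. A frame with small overlap

The two lemmas give bounds on average, for prescribed weights on the edges and vertices. We make them uniform by reweighting, as in the theory of oblivious routing [7, 18], with the step rule of [8].

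**Proposition 4.3.** *There are $\alpha=O(\ell^5)$ and finitely many pairs $(\phi_a,\psi_a)$, where $\phi_a$ is a function on vertices and $\psi_a$ is a function on edges, such that*

$$\sum_a(\nabla\phi_a)\psi_a^T=\Pi,\tag{4.2}$$

$$\sum_a\big(|\nabla\phi_a|\,|\nabla\phi_a|^T+|\psi_a|\,|\psi_a|^T\big)\preceq\alpha I,\tag{4.3}$$

$$\sum_{a:\ \phi_a(y)\ne0}\big(\|\nabla\phi_a\|^2+\|\psi_a\|^2\big)\le\alpha\qquad\text{for every }y\in V.\tag{4.4}$$

*Proof.* Fix a positive probability vector $p$ on the disjoint union of the edges and vertices. Put $j_e=\sqrt{p_e}$. Let $\nu$ be the probability vector on $V$ proportional to $p_y+1/N$, so that $\nu_y\ge\max\{p_y,1/N\}/2$.

Set $\xi=|\Pi|j/(4\ell^2)$, which has norm at most one by (3.4). Let $d_1$ be the shortest-path distance for the edge lengths $\xi_e/\sqrt{w_e}$. With $d_0$ from Lemma 4.1, the metric $d=d_0+d_1$ satisfies $\sum_ew_ed(e)^2\le4$. Apply Lemma 4.2 with

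$$\mu_y=\nu_y+\sum_{e\ni y}\big(p_e+w_ed(e)^2\big).$$

Let $\zeta_a$ be the vector in the range of $\nabla$ for which $\langle\zeta_a,\nabla f\rangle=f_{\Gamma_a}-f_{\Gamma'_a}$ for all $f$. Lemma 4.1 gives

$$\|\zeta_a\|^2=O\big(\ell\rho_a^2/\nu(U_a)\big).$$

We also need a bound on $\langle j,|\zeta_a|\rangle$. A difference $f(y)-f(z)$ is the inner product of $\nabla f$ with a vector whose nonzero entries are $\pm1/\sqrt{w_e}$ along a $d_1$-shortest path. Average these vectors with respect to $\nu$ over $y\in\Gamma_a$ and $z\in\Gamma_a'$. The average $\zeta_a'$ satisfies $\Pi\zeta'_a=\zeta_a$ and $\langle\xi,|\zeta_a'|\rangle\le6\rho_a$. Therefore

$$\langle j,|\zeta_a|\rangle\le\langle|\Pi|j,|\zeta_a'|\rangle\le24\ell^2\rho_a.$$

Define

$$\phi_a=\frac{\rho_a}{\sqrt{\mu(U_a)}}\,\varphi_a,\qquad\psi_a=\frac{\sqrt{\mu(U_a)}}{\rho_a}\,\zeta_a .$$

Part 1 of Lemma 4.2 gives (4.2). The gradient $\nabla\phi_a$ is supported on edges meeting $U_a$. On those edges, both $p_e$ and $w_ed(e)^2$ sum to at most $\mu(U_a)$. Hence $\|\nabla\phi_a\|^2=O(\ell^4)$, and each of

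$$\langle j,|\nabla\phi_a|\rangle^2,\qquad\langle j,|\psi_a|\rangle^2,\qquad\nu(U_a)\|\nabla\phi_a\|^2,\qquad\nu(U_a)\|\psi_a\|^2\tag{4.5}$$

is $O(\ell^4)\mu(U_a)$.

Define the *load* $x_y$ of a vertex as the left-hand side of (4.4), and the load of an edge as

$$x_e=\frac1{j_e}\sum_a\Big(\langle j,|\nabla\phi_a|\rangle\,|\nabla\phi_a|(e)+\langle j,|\psi_a|\rangle\,|\psi_a|(e)\Big).$$

By Cauchy–Schwarz, the left-hand side of (4.3) is $\preceq\operatorname{diag}(x_e)$. By (4.5) and part 4 of Lemma 4.2, there is an $\alpha=O(\ell^5)$, independent of $p$, such that $\langle p,x\rangle\le\alpha/3$.

It remains to bound all loads at once. Let $E$ be the total number of edges and vertices, and start with weights $\gamma_i=1$. In each round, run the construction with $p=\gamma/\|\gamma\|_1$, and set

$$\bar x=3x/\alpha,\qquad t=1/\max_i\bar x_i,\qquad\gamma_i\leftarrow\gamma_i(1+t\bar x_i).$$

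Stop when the sum $\Theta$ of the step sizes $t$ is at least $\ln E$.

Each round multiplies $\|\gamma\|_1$ by at most $e^t$ and doubles some weight. Before the last round $\|\gamma\|_1\le E^2$, so there are $O(E\log E)$ rounds. Since $1+s\ge2^s$ on $[0,1]$, at termination

$$2^{\sum t\bar x_i}\le\gamma_i\le Ee^{\Theta}\le e^{2\Theta},$$

where the sum is over rounds. Thus the $t$-weighted average of each load is at most $\alpha$. Multiply both members of every pair from a round by $\sqrt{t/\Theta}$. The union of these families satisfies (4.2)–(4.4). ∎

### 4.3. Randomized compression

We sample twice. The first sample selects frame elements, as in [20]. The second selects entries of the operator in the sampled frame, as in [1], but keeps at most one entry per row. That restriction lets us absorb the middle matrix into the outer factors without creating nonzeros.

**Theorem 4.4.** *Let $K=\Pi K\Pi$ satisfy $\||K|\|\le\kappa$, where $\kappa\ge1$, and let $0<\epsilon<1$. There are matrices $X,Y$ with $N$ rows, each row having $O(\kappa^2\ell^{21}/\epsilon^2)$ nonzeros, such that*

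$$\|K-\nabla XY^T\nabla^T\|\le\epsilon.$$

*Proof.* Take the family of Proposition 4.3, with $\alpha\ge1$, and discard the pairs with $\nabla\phi_a=0$. Put $\lambda_a=\|\nabla\phi_a\|^2+\|\psi_a\|^2$ and $\Lambda=\sum_a\lambda_a$. The trace of (4.2) and the bound (4.4) give $2\le\Lambda\le\alpha N$. Choose $k$ to be a sufficiently large constant multiple of $\alpha^3\kappa^2\ell/\epsilon^2$, rounded up so that $k\Lambda$ is an integer.

*First sample.* Draw $k\Lambda$ pairs independently with probabilities $\lambda_a/\Lambda$, and divide both members of each drawn pair by $\sqrt{k\lambda_a}$. Let the results be the columns of $\Phi$ and $\Psi$. The squared norms of corresponding columns of $\nabla\Phi$ and $\Psi$ sum to $1/k$.

The sampled versions of the sums in (4.2) and (4.3) are unbiased. For each of them, (2.2) applies with $R=1/k$ and $v=\alpha/k$. With probability at least $0.98$,

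$$\|\nabla\Phi\,\Psi^T-\Pi\|\le\frac{\epsilon}{6\kappa},\qquad\|\nabla\Phi\|^2\le2\alpha,\qquad\||\Psi|\|^2\le2\alpha.\tag{4.6}$$

By (4.4), the number of nonzeros in a row of $\Phi$ is binomial with mean at most $k\alpha$. A Chernoff bound and a union bound show that, with probability at least $0.99$, no row has more than $2k\alpha$ nonzeros.

Fix a sample with these properties and put $B=\Psi^TK\Psi$. Then $\||B|\|\le2\alpha\kappa$, and (4.6) gives

$$\|\nabla\Phi\,B\,\Phi^T\nabla^T-K\|\le\epsilon/2.\tag{4.7}$$

*Second sample.* Let $\beta=5\alpha\kappa$ and $\pi=(\beta I-|B|-|B|^T)^{-1}\mathbf 1$. The Neumann series shows that $\pi>0$, and by definition $(|B|+|B|^T)\pi\le\beta\pi$. Write $B=B_1+B_2^T$, where $B_1$ keeps the entries $B_{ab}$ with $\pi_a\le\pi_b$. For either choice $G\in\{B_1,B_2\}$,

$$G_{ab}\ne0\ \Rightarrow\ \pi_a\le\pi_b,\qquad|G|\pi\le\beta\pi,\qquad|G|^T\pi\le\beta\pi.$$

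Form a random matrix $C$ with independent rows. Row $a$ selects column $b$ with probability $|G_{ab}|\pi_b/(\beta\pi_a)$, and selects nothing with the remaining probability. The selected entry is

$$C_{ab}=\operatorname{sign}(G_{ab})\,\beta\pi_a/\pi_b,$$

and all other entries of the row are zero. Then $\mathbb EC=G$ and $|C_{ab}|\le\beta$. Moreover,

$$\sum_b\mathbb EC_{ab}^2\le\beta^2,\qquad\sum_a\mathbb EC_{ab}^2=\frac{\beta}{\pi_b}\sum_a|G_{ab}|\pi_a\le\beta^2.$$

The matrix $\nabla\Phi\,C\,\Phi^T\nabla^T$ is a sum of independent terms, one for each row of $C$. The preceding bounds allow us to apply (2.2) with $R=\beta/k$ and $v=2\alpha\beta^2/k$. With probability at least $0.99$,

$$\|\nabla\Phi\,(C-G)\,\Phi^T\nabla^T\|\le\epsilon/4.\tag{4.8}$$

Let $C_1$ and $C_2$ be the samples for $B_1$ and $B_2$, and set

$$X=[\,\Phi C_1\ \ \Phi\,],\qquad Y=[\,\Phi\ \ \Phi C_2\,].$$

Then $XY^T=\Phi(C_1+C_2^T)\Phi^T$, so (4.7) and (4.8) give the error bound. Each $C_i$ has at most one nonzero per row. Hence a row of $\Phi C_i$ has no more nonzeros than the same row of $\Phi$. Every row of $X$ and $Y$ therefore has at most $4k\alpha=O(\kappa^2\ell^{21}/\epsilon^2)$ nonzeros. ∎

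### 4.4. Accuracy and representation cost

We now combine Theorems 3.4 and 4.4.

> **Algorithm 1.** Two-factor embedding of a Green's matrix
>
> **Require:** a transport matrix $M$ and $0<\epsilon<1$
>
> 1. Border $M$ to obtain $Q$, and form $D=\nabla^T\nabla$ by (3.6).
> 2. Build the family of Proposition 4.3 for $D$.
> 3. Apply the two samples of Theorem 4.4 to $K=\nabla Q^+\nabla^T$, with accuracy $\epsilon/23$.
> 4. In both $X$ and $Y$, subtract row $0$ from every row, and then delete row $0$.

**Theorem 4.5 (main result).** *Let $M$ be any $n\times n$ transport matrix, let $A=M^{-1}$, and let $0<\epsilon<1$. With probability at least $0.9$, Algorithm 1 returns matrices $X,Y$ with at most*

$$s=O(\epsilon^{-2}\ell^{27})$$

*nonzeros per row, such that*

$$\|A-XY^T\|_{\rm F}\le\epsilon\|A\|_{\rm F}
\qquad\text{and}\qquad
\big\|D_0^{1/2}(I-XY^TM)D_0^{-1/2}\big\|\le\epsilon.$$

*The matrix $D_0$ depends only on $M$ and satisfies $\operatorname{cond}(D_0)=O(\ell)\operatorname{cond}(M)$.*

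*Proof.* By Theorem 3.4, we may take $\kappa=O(\ell^3)$ in Theorem 4.4. The random steps in that theorem fail with total probability at most $0.05$. Step 4 at most doubles the bound on the number of nonzeros per row, and its subtraction does not change $\nabla X$ or $\nabla Y$.

Let $\nabla_0$ be $\nabla$ without column $0$, so that $D_0=\nabla_0^T\nabla_0$. For $b\perp\mathbf 1$, the solution of $Qg=b$ with $g(0)=0$ is obtained by applying $A$ to the other coordinates of $b$. Thus $K=\nabla_0A\nabla_0^T$. It follows that

$$Z=D_0^{1/2}(A-XY^T)D_0^{1/2}\quad\text{satisfies}\quad\|Z\|\le\epsilon/23.$$

Part 2 of Theorem 3.4 gives the bound on $\operatorname{cond}(D_0)$, as well as

$$\|A-XY^T\|_{\rm F}^2=\operatorname{Tr}(D_0^{-1}ZD_0^{-1}Z^T)\le\|Z\|^2\|D_0^{-1}\|_{\rm F}^2\le\epsilon^2\|A\|_{\rm F}^2.$$

Part 1 gives the remaining inequality, because

$$D_0^{1/2}(I-XY^TM)D_0^{-1/2}=Z\,D_0^{-1/2}MD_0^{-1/2}.\qquad∎$$

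One pair of factors supplies embeddings of all ranks.

**Corollary 4.6 (rank versus sparsity).** *For every integer $r\ge1$, the matrix $XY^T$ can be written as $S+HW$, with inner dimension at most $r$ and*

$$\operatorname{nnz}(S)\le s^2n^2/r.$$

*In particular, every Green's matrix has an embedding with relative Frobenius error at most $\epsilon$ and representation cost $O(\epsilon^{-2}n^{3/2}\ell^{27})$.*

*Proof.* Both $X$ and $Y$ have at most $sn$ nonzeros. Fewer than $r$ columns of $X$ have more than $sn/r$ nonzeros. Put these columns in $H$, and put the corresponding rows of $Y^T$ in $W$. The remaining outer products sum to a matrix $S$ with at most $(sn/r)\operatorname{nnz}(Y)$ nonzeros. For the last claim, take $r=\lceil s\sqrt n\rceil$. ∎

**Proposition 4.7 (worst-case tightness).** *For every integer $1\le r\le n/4$, there is an $n\times n$ Green's matrix for which every embedding of rank at most $r$ and relative Frobenius error at most $1/2$ has*

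$$\operatorname{nnz}(S)\ge n^2/(64r).$$

*Consequently, the worst-case representation cost at this accuracy is $\Omega(n^{3/2})$.*

*Proof.* Let $w=\lfloor n/(4r)\rfloor\ge n/(8r)$. Let $A_0$ have $4r$ diagonal blocks of ones, each of size $w\times w$, and zeros elsewhere. For $\eta>0$, the matrix $A=A_0+\eta I$ has inverse $\eta^{-1}(I-A_0/(w+\eta))$, which is a transport matrix. If $\eta$ is small enough, every embedding in the statement satisfies

$$\|A_0-S-HW\|_{\rm F}^2\le\tfrac12\|A_0\|_{\rm F}^2=2rw^2.$$

Choose one row and one column from each block, uniformly and independently. Each entry is selected with probability at most $w^{-2}$, and the selected submatrix of $A_0$ is $I_{4r}$.

If $S'$ is the selected submatrix of $S$, then the selected submatrix of $S+HW$ has rank at most $r+\operatorname{nnz}(S')$. By the Eckart–Young theorem, its squared distance from $I_{4r}$ is at least $3r-\operatorname{nnz}(S')$. Taking expectations gives $2r\ge3r-\operatorname{nnz}(S)/w^2$. Hence $\operatorname{nnz}(S)\ge rw^2\ge n^2/(64r)$.

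For the last claim, take $r=\lceil\sqrt n\rceil$. An embedding either has rank greater than $r$ or has $\Omega(n^{3/2})$ sparse entries. ∎

The sign condition can be removed by the standard double-cover construction.

**Corollary 4.8 (arbitrary signs).** *The conclusions of Theorem 4.5 and Corollary 4.6 hold for the inverse of every real matrix $B$ that has a positive diagonal and is strictly diagonally dominant by rows and by columns.*

*Proof.* Write $B=B_-+B_+$, where $B_+$ contains the positive off-diagonal entries. Set

$$M=\begin{bmatrix}B_-&-B_+\\-B_+&B_-\end{bmatrix},\qquad\Xi=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix}.$$

Then $M$ is a transport matrix, and $M\Xi=\Xi B$. Form (3.6), using the smallest singular value of $B$ to define the grid. Average $D$ with its image under the permutation that exchanges the two copies and fixes $0$. This permutation commutes with $Q$, so it maps coarsenings to coarsenings. Parts 1 and 3 of Theorem 3.4 therefore remain valid.

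The averaged matrix satisfies $D_0\Xi=\Xi D_B$, where $D_B=\Xi^TD_0\Xi$. For each grid value $\tau$, we have $D_B\succeq\operatorname{sym}(\tau B(B+\tau I)^{-1})$. Also $\operatorname{sym}B\succeq0$ and $\|D_B\|\le2\omega\|B\|$. These are the only facts needed for part 2, so parts 1 and 2 hold for $(B,D_B)$.

Finally, use the factors $\Xi^TX$ and $\Xi^TY$. This at most doubles the bound on the number of nonzeros per row. It replaces $Z$ in the proof of Theorem 4.5 by $\Xi^TZ\Xi$, whose norm is no larger. ∎

Every real matrix whose comparison matrix is a nonsingular M-matrix can be brought to this form by diagonal scalings. The corollary thus provides two-factor preconditioners for these H-matrices, with the guarantees stated in the scaled variables.

**Remark 4.9 (cost of construction).** Algorithm 1 uses $O(\ell)$ Schur complements and resolvents, and $O(N^2\ell)$ rounds of reweighting. Each round produces $O(N\ell)$ functions, by part 4 of Lemma 4.2. In Lemma 4.1, we may take $t_0=\min_y\nu_y/(100\max_yD_{yy})$ and $t_I=O(\ell/\lambda_{\min}(D_0))$, so $O(\log(N\operatorname{cond}M))$ times suffice. In exact arithmetic, with square roots, singular value decompositions, and matrix exponentials as primitives, the number of operations is polynomial in $n$, $1/\epsilon$, and $\log\operatorname{cond}(M)$.

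**Remark 4.10 (cost of application).** Take $\epsilon=1/2$ and iterate

$$x\leftarrow x+XY^T(b-Mx).$$

Each step reduces the error in the $D_0$-norm by at least half. It consists of three matrix-vector products, with work $O(\operatorname{nnz}(M))+\widetilde O(n)$ and parallel depth $O(\log n)$. Starting from zero, relative Euclidean error $\delta$ is reached in $O(\log(\ell\operatorname{cond}(M)/\delta))$ steps.

## 5. Conclusion

The Green's matrix of any transport matrix is, to any fixed relative accuracy, a product of two matrices of nearly linear size. The same product is a preconditioner, however strong the drift. When the low-rank factors are charged as dense, as in SLME, the worst-case representation cost is $n^{3/2}$ up to logarithmic factors. Thus the exponent suggested by the one-step estimate in [21] is correct for this class, although our algorithm differs from the greedy one studied there.

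The result has three limitations. First, we have not optimized the exponent $27$, and the bounds are not useful at clinical problem sizes. Second, the construction is polynomial rather than nearly linear. Third, the Frobenius guarantee concerns the whole Green's matrix, whereas a dose-influence matrix also involves source and detector maps. A guarantee relative to the norm of an arbitrary block needs further assumptions, since every nonnegative matrix is, up to scale, a block of some Green's matrix. Natural next steps are to find such assumptions for treatment beams and to construct the factors in nearly linear time.
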